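# A Factor-Two Law for Cluster Recovery in the Labeled Stochastic Block Model with Many Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Labeled Stochastic Block Model (LSBM) on $n$ nodes when the number $K$ of clusters, their sizes and the label distributions are arbitrary. Our benchmark is the error $R(m)$ of an oracle that classifies one node from its labels towards $m$ nodes of known clusters. For every instance and every fixed $\delta\in(0,1/2)$, the optimal expected number of misclassified nodes is at least $(nR(n)-K)/2$. Up to logarithmic factors, it is at most $nR((1/2-\delta)n)+K$. The upper bound uses the model parameters. Without them, it acquires an additive term $O(K^2L\log n)$, where $L+1$ is the number of labels. The constant $1/2$ is optimal, and so is the term $K$ up to logarithmic factors.

We also obtain a sharp threshold for sparse models with known parameters. Suppose that a pair has a nonzero label with probability $O(\log n/n)$, that $L\le n$, and that every cluster has expected size at least $\log^5n$. Then exact recovery is possible if $R(n)\le n^{-1-\delta}$ and impossible if $R(n)\ge n^{-1+\delta}$. This allows up to $n/\log^5 n$ clusters. Both upper bounds rest on a new entropy inequality. The results are information-theoretic, and our algorithms are not efficient.

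## 1. Introduction

Most optimal guarantees in community detection compare a clustering algorithm with an oracle that is told the clusters of all nodes but one. For finitely many clusters of linear size, this comparison is tight. Ariu, Proutiere and Yun (2025), building on Yun and Proutiere (2016), show under regularity assumptions that the optimal number of errors in the sparse LSBM is $n\exp(-(1+o(1))nD(\alpha,p))$. Their divergence $D(\alpha,p)$ is the error exponent of the oracle.

With many clusters, the oracle receives a great deal of information, and the comparison can fail. Every node may be easy to classify given the others while the graph admits many unrelated explanations. We bound the size of this failure over all instances, and show that the bound is attained.

**The Labeled Stochastic Block Model.** Each node $v$ of a set $\mathcal I$ of size $n$ independently receives a cluster index $\sigma(v)\in[K]$ with law $\alpha$. We assume $2\le K\le n$ and order the clusters so that $0<\alpha_1\le\dots\le\alpha_K$. Given $\sigma$, each pair $\{u,w\}$ independently receives a label $A_{uw}\in\{0,\dots,L\}$ with law $p(\sigma(u),\sigma(w))$, where $p(x,y)=p(y,x)$. The learner observes $G=(A_{uw})$. All of $K,L,\alpha,p$ may depend on $n$.

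An algorithm $\pi$ returns a partition of $\mathcal I$. We write $\varepsilon^\pi(n)$ for the number of misclassified nodes under the best one-to-one matching of its parts with the true clusters. Nodes in unmatched parts count as misclassified.

### 1.1. Notation

The *oracle experiment* draws $X\sim\alpha$ and then $m$ independent samples $(Y,\ell)$ from $P_X$, where $P_x(y,\ell)=\alpha_y\,p(x,y,\ell)$. Let $R(m)$ be the Bayes error for guessing $X$, and let $g(m)$ be the conditional entropy of $X$ given the samples. Non-integer $m$ is rounded up. A standard bound and Fano's inequality give
$$R(m)\le g(m)\le R(m)\log\frac{eK}{R(m)}. \tag{1}$$

The *thinned graph* $G_t$ retains each label independently with probability $t$ and marks the others as erased. It is an LSBM with one more label. The graph induced on $W\subset\mathcal I$ is $G[W]$.

Let $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2\le 2$. Recall that $\mathrm{TV}\le h$, that $h^2\le \mathrm{kl}$, that $h^2$ is subadditive over products, and that $\sum\min(P,Q)\ge\frac12(\sum\sqrt{PQ})^2$.

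A *row* on $W$ is a family $\mathbf q=(q_w)_{w\in W}$ of label distributions, identified with their product. Rows are compared in the metric
$$\rho(\mathbf q,\mathbf q')=\Big(\sum_w h^2(q_w,q'_w)\Big)^{1/2}.$$
For $z\in[K]^W$, put $\mathbf p^z_x=(p(x,z_w))_{w\in W}$. For a symmetric array $\hat p$ of label distributions, put
$$\mathrm{Loss}(\hat p)=\sum_{\{u,w\}}h^2\big(\hat p_{uw},p(\sigma(u),\sigma(w))\big).$$
An assignment $\sigma'$ is identified with the array $p(\sigma'(u),\sigma'(w))$.

### 1.2. Main Results

**Instance-specific lower bound.** The usual oracle argument survives for any number of clusters.

**Proposition 1.1.** *For every LSBM and every algorithm $\pi$, $\ \mathbb E[\varepsilon^\pi(n)]\ge (nR(n)-K)/2$.*

**An upper bound for every instance.** Our main theorem reverses this comparison when the oracle is given slightly less than half of its samples. It needs no assumption of sparsity, homogeneity, separation or balance.

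**Theorem 1.2.** *For every $\delta\in(0,1/2)$ there is a constant $C$, depending only on $\delta$, with the following property. On every LSBM, Algorithm 1 with $\gamma=\delta/2$ and known parameters satisfies*
$$\mathbb E[\varepsilon^\pi(n)]\le C\Big(n\,g\big((\tfrac12-\delta)n\big)+K\log^2n\Big).$$
*Its parameter-free version, which is given none of $K,\alpha,p$, satisfies the same bound with $CK^2L\log n$ added.*

For example, let $K=o(n/\log^2n)$ and let the parameters be known. For a vanishing fraction of errors, it is necessary that $R(n)\to0$. By (1), it is sufficient that $R((\frac12-\delta)n)\log K\to0$.

**A sharp threshold for sparse models.** Let
$$d=1+n\max_{x,y,x',y'} h^2(p(x,y),p(x',y')).$$
If $\bar p=\max_{x,y}(1-p(x,y,0))$, then $d\le1+2n\bar p$. For a target $1\le s=o(n)$, put $\lambda=\log(n/s)$ and consider:

- **(B1)** $\log d=o(\lambda)$, $\log K=O(\lambda)$ and $L\le n$.
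- **(B2)** $n\alpha_1\ge d\log^3n$.

**Theorem 1.3.** *Assume (B1) and (B2).*

*(a) If $\limsup \frac{\log(1/R(n))}{\log(n/s)}<1$, then $\mathbb P[\varepsilon^\pi(n)\le s]\to0$ for every algorithm.*

*(b) Suppose that $\liminf \frac{\log(1/R(n))}{\log(n/s)}>1$. Suppose also that $s\le n/K$, or that $R(n/2)\le (s/n)^c$ for a constant $c>0$. Then Algorithm 2, run with the true parameters and a small enough constant $\gamma$, satisfies $\mathbb E[\varepsilon^\pi(n)]=o(s)$.*

Taking $s=1$ gives the following.

**Corollary 1.4.** *Let $\bar p=O(\log n/n)$, $L\le n$ and $n\alpha_1\ge\log^5n$, and fix $\delta>0$. With known parameters, exact recovery is possible if $R(n)\le n^{-1-\delta}$ and impossible if $R(n)\ge n^{-1+\delta}$.*

**Optimality of the bounds.**

**Proposition 1.5.** *(a) For every $\delta\in(0,1/4]$, there are balanced models with $L=1$, $\bar p=O(\log n/n)$ and $K=\Theta(n^{0.9})$ such that*
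$$R\big((\tfrac12+\delta)n\big)\le K^{-\delta/2},\qquad R(n)\le K^{-1+2\delta},$$
*while every algorithm has $\mathbb E[\varepsilon^\pi(n)]\ge(\delta/2-o(1))n$.*

*(b) For large $n$ and every even $K\in[\log^5n,\ n/\log^2n]$, there is a model with $R(n/10)\le n^{-2}$ on which every algorithm has $\mathbb E[\varepsilon^\pi(n)]=\Omega(K/\log^3n)$.*

By (a), the constant $1/2$ in Theorem 1.2 cannot be increased, and the range $s\le n/K$ in Theorem 1.3 cannot be extended to $s\le n/K^{1-3\delta}$. By (b), the additive term $K$ is necessary up to logarithmic factors.

## 2. Related Work

### 2.1. Community Detection in the SBM

**Finitely many clusters.** Abbe and Sandon (2015) found the exact recovery threshold for a general block matrix. Instance-specific error rates are due to Yun and Proutiere (2016), Zhou and Li (2020) and Ariu et al. (2025). The recent algorithms of Liu, Wang and Yue (2026) and Zhou (2026) attain such rates with $K$ fixed.

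**Many clusters.** Chen and Xu (2016) and Jalali et al. (2015) study planted partition models without sharp constants. Zhang and Zhou (2016) obtain minimax rates for assortative models when the exponent is much larger than $\log K$. Guo, Fang and Lu (2026) give a sharp analysis of a semidefinite program for the symmetric model with $K\asymp\log n$. We know of no earlier comparison with the oracle that is valid for all block matrices and nearly linearly many clusters.

### 2.2. Comparison with Previous Work on Recovery Thresholds

Ariu et al. assume fixed $K$ and $\alpha$, bounded likelihood ratios, separated clusters, and no overly rare label. Theorem 1.2 needs none of these assumptions. Theorem 1.3 gives a criterion of the same form as theirs, with $\log(1/R(n))$ in place of $nD(\alpha,p)$. Their algorithm runs in nearly linear time and ours do not. Chin et al. (2025) give evidence of computational barriers when there are many clusters.

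A factor of two is known in special cases. For one hidden community, Hajek, Wu and Xu (2017) show that exact recovery needs a one-node condition and a separate global condition, in which this factor appears. It also appears in the first-moment bound of Banks et al. (2016) for the symmetric model. Its source is that each label is shared by two nodes. Our contribution is that no model loses more, apart from the logarithmic and additive terms.

### 2.3. Other Related Work

Our entropy inequality uses interpolation (Guerra and Toninelli, 2002; Montanari, 2005) and the revelation of a few nodes (Montanari, 2008). In block models, interpolation usually requires a convexity hypothesis and has error $o(n)$ for fixed $K$; see Coja-Oghlan et al. (2018). We need no convexity, and our additive error is $O(K\log^2 n)$.

We borrow several other tools. Prediction by Bayes mixtures follows Yang and Barron (1999). Greedy grouping is as in Yun and Proutiere (2016), and withholding folds is as in Hajek et al. (2017). Lemma B.1 is a variant of reverse hypercontractivity (Mossel, Oleszkiewicz and Sen, 2013). Lemma B.3 uses the blowing-up idea of Ahlswede, Gács and Körner (1976).

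## 3. Clustering Algorithms

**Grouping.** The routine $\mathrm{Group}(\hat p)$ represents node $u$ by the row $\hat{\mathbf p}_u=(\hat p_{uw})_{w}$, with an arbitrary diagonal entry if none is specified. The *core* of a remaining node is the set of remaining nodes within $\rho$-distance 4 of it. The routine selects a remaining node with the largest core. It outputs the remaining nodes within distance 8 of that node as one part, removes them, and repeats.

**Algorithm 1 (Predict and Group).** The input is $G$, a constant $\gamma$, and a law $\mathbb M$ on labeled graphs.

1. Draw $t$ uniformly from $[1-\gamma,1]$ and form $G_t$.
2. For each pair $e$, let $\hat p_e$ be the conditional law of $A_e$ under $\mathbb M$, given the retained labels of the other pairs.
3. Return $\mathrm{Group}(\hat p)$.

With known parameters, $\mathbb M$ is the true law of $G$. In the parameter-free version, $\mathbb M$ is the mixture of LSBMs in which $K\ge1$ has probability $2^{-K}$, and $\alpha$ and the $p(x,y)$, $x\le y$, are independent and uniform on their simplices.

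**The robust rule.** Given reference rows $\mathbf q_1,\dots,\mathbf q_K$, the *robust rule* is a classifier $\psi$ minimizing
$$\sum_x\alpha_x\sup\{\mathbf q(\psi\ne x):\ \mathbf q\text{ a row with }\rho(\mathbf q,\mathbf q_x)\le2\}.$$

**Algorithm 2 (Sample and Refine).** The input is $G$, the parameters, $s$, and a constant $\gamma$ with $1/\gamma$ an integer. Fix a partition of $\mathcal I$ into $1/\gamma$ *folds* of nearly equal size.

1. Draw $\sigma^0$ from the posterior given $G$.
2. If $s\ge d\log^{5/2}n$, return $\mathrm{Group}(\sigma^0)$.
3. Otherwise, for each fold $F$, draw an assignment $\sigma^F$ of $\mathcal I\setminus F$ from the posterior given $G[\mathcal I\setminus F]$. Classify each $v\in F$ from its labels towards $\mathcal I\setminus F$, using the robust rule with reference rows $\mathbf p_x^{\sigma^F}$.
4. Give each cluster of $\sigma^F$ the name of the cluster of $\sigma^0$ that it overlaps most. Return the decisions of Step 3 under these names.

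## 4. Theoretical Guarantees

Throughout, $n$ is large. In Sections 4.1 and 4.2, constants depend only on $\gamma$, and small $n$ is absorbed into them.

### 4.1. The Half-Sample Inequality

The chain rule gives $H(\sigma\mid G)\ge n\,g(n-1)$. The key to the paper is a converse.

**Theorem 4.1.** *Fix $\gamma\in(0,1/2)$. For every LSBM, every $t\in(0,1]$ and every integer $0\le m\le(t/2-\gamma)n$,*
$$H(\sigma\mid G_t)\le n\,g(m)+CK\log^2n.$$

*Proof.* We gradually replace each label of the graph by a private label attached to a single node.

**Step 1: the interpolating observation.** Call a cluster $y$ *small* if $n\alpha_y<C_0\log n$, where $C_0$ is a large constant, and *large* otherwise. Let $Z$ record all cluster sizes $n_y$ and the members of each small cluster. Then
$$H(Z)\le K\log(n+1)+KC_0\log^2n.$$
Condition on $Z$ until Step 4. Let $V$ be the set of nodes in large clusters. In sums, $y$ ranges over large clusters.

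Let $O_j(\theta,r)$ consist of the following, generated independently given $\sigma$:

- the part of $G_t$ on pairs not contained in $V$;
- each label inside $V$, retained with probability $\theta$;
- for each $u\in V$ and each $y$, a $\mathrm{Poisson}(rn_y)$ number of independent *private labels* with law $p(\sigma(u),y)$;
- $j$ independent *seed batches*, where a batch $S=(S_y)$ names one uniform member of each nonempty large cluster.

Put $H_j(\theta,r)=H(\sigma\mid O_j)$. A batch has entropy at most $K\log n$, so
$$H_j\le H_0\le H_j+jK\log n. \tag{2}$$

Let $B_{uy}$ and $A'_{uw}$ be fresh labels with laws $p(\sigma(u),y)$ and $p(\sigma(u),\sigma(w))$. Differentiating the Poisson and Bernoulli weights gives
$$-\partial_rH_j=a_j:=\sum_{u\in V}\sum_yn_y\,I(B_{uy};\sigma\mid O_j),$$
$$-\partial_\theta H_j=\sum_{e\subset V}I(A_e;\sigma\mid O_j\setminus e)\ \ge\ \sum_{e\subset V}I(A'_e;\sigma\mid O_j).$$
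Here $O_j\setminus e$ omits the pair $e$. The inequality holds because $I(A'_e;\sigma\mid O)=H(A'_e\mid O)-H(A'_e\mid\sigma)$ decreases as the observation $O$ grows.

**Step 2: a label is worth a private label, after one more batch.** We claim that
$$-\partial_\theta H_j\ge\tfrac12a_{j+1}. \tag{3}$$

Fix $u\in V$. Draw a new batch $S$ and an independent index $Y$ with $\mathbb P(Y=y)=n_y/|V|$. Set $v=S_Y$. Given $(\sigma,O_j)$, the node $v$ is uniform on $V$, so it is independent of $(\sigma,O_j)$.

If $v\ne u$, let $B$ be a fresh label with law $p(\sigma(u),\sigma(v))=p(\sigma(u),Y)$. If $v=u$, let $B$ be a dummy symbol. Since $v$ is a function of $(S,Y)$,
$$\begin{aligned}
\frac1{|V|}\sum_{w\in V\setminus\{u\}}I(A'_{uw};\sigma\mid O_j)
&=H(B\mid O_j,v)-H(B\mid\sigma,v)\\
&\ge H(B\mid O_j,S,Y)-H(B\mid\sigma,S,Y)\\
&=\sum_y\frac{n_y}{|V|}\,I(B_{uy};\sigma\mid O_{j+1}).
\end{aligned}$$
The dummy symbol does not affect the last equality. Indeed, when $S_y=u$, the batch reveals $\sigma(u)$, so $B_{uy}$ is uninformative too. Summing over $u$ counts each pair twice and proves (3).

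**Step 3: absorbing the extra batch.** Let $J=\lceil3\gamma^{-1}\log n\rceil$. Choose probabilities $w_0,\dots,w_J$ with $w_j=(1-\gamma)w_{j+1}$, and put $\Phi=\sum_jw_jH_j$. Then $w_0\le n^{-3}$, while $a_0\le n^2\log K\le n^3$. By (3),
$$-\partial_\theta\Phi\ge\frac12\sum_{j<J}w_ja_{j+1}=\frac{1-\gamma}2\big(-\partial_r\Phi-w_0a_0\big).$$
Hence $\Phi(t-\xi,(1-\gamma)\xi/2)$ has derivative at least $-1$ for $\xi\in[0,t]$. Set $r=(1-\gamma)t/2$. Integrating and using (2), we obtain
$$H_0(t,0)\le H_0(0,r)+JK\log n+1. \tag{4}$$

**Step 4: the decoupled endpoint.** Now average over $Z$. The entropy $H(\sigma\mid Z,O_0(0,r))$ is at most the sum of the conditional entropies of the $\sigma(u)$. Nodes outside $V$ are known.

For $u\in V$, simulate the oracle by scanning the other nodes $w$ in a fixed order:

- A node $w\notin V$ supplies the sample $(\sigma(w),A_{uw})$ if this label was retained.
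- A node $w\in V$ supplies a sample with probability $t$. Its index $Y$ is drawn from $\alpha$ conditioned on the large clusters, and its label is an unused private label of $(u,Y)$.

Stop after $m$ samples. With unlimited supplies, these samples are independent with law $P_{\sigma(u)}$, given $\sigma(u)$.

The demand for private labels of $(u,y)$ has mean at most $(t/2-\gamma)n\alpha_y$. The supply has mean at least $(t/2-\gamma/2)(n-1)\alpha_y$. For large $C_0$, Chernoff bounds show that we run out of nodes or private labels with probability at most $n^{-2}$.

Predict $\sigma(u)$ by the oracle's posterior on success and by the uniform law on failure. Conditional entropy is at most the expected logarithmic loss of any prediction, so
$$H(\sigma(u)\mid Z,O_0(0,r))\le g(m)+n^{-2}\log K.$$
Combine this with (4) and $H(\sigma\mid G_t)\le H(Z)+H(\sigma\mid G_t,Z)$. ∎

**Remark 4.2.** Suppose that no cluster is small, and condition on any sizes $n_y=(1+o(1))n\alpha_y$, uniformly in $y$. Step 4 still applies, and now $\mathbb P(\sigma(u)=x)\le2\alpha_x$. The entropy of $\sigma$ given $G_t$ and these sizes is therefore at most $2n\,g(m)+CK\log^2n$.

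### 4.2. From Entropy to Misclassified Nodes

Call a node $u$ *accurate* for $\hat p$ if $\rho(\hat{\mathbf p}_u,\mathbf p^\sigma_{\sigma(u)})\le2$. The diagonal contributes at most 2 to $\rho^2$, so at most $\mathrm{Loss}(\hat p)$ nodes are inaccurate.

Call a cluster $x$ *shadowed under $z$* if $\rho(\mathbf p_x^z,\mathbf p_y^z)\le20$ for some $y>x$. Let $N_{\rm sh}$ count the nodes whose cluster is shadowed under $\sigma$.

**Lemma 4.3.** *$\mathrm{Group}(\hat p)$ misclassifies at most $2(\mathrm{Loss}(\hat p)+N_{\rm sh})$ nodes.*

*Proof.* Call a node *clean* if it is accurate and its cluster is not shadowed. Clean nodes of one cluster are within distance 4 of each other. Clean nodes of different clusters are more than 16 apart, so they never share an output part.

Let $\mathcal C_x$ be the set of clean nodes of cluster $x$. If it is nonempty, match $x$ with the first part that meets it. By the greedy choice, the core of that part has at least $|\mathcal C_x|$ nodes. If the core contains a clean node, the part contains all of $\mathcal C_x$. Otherwise, charge $\mathcal C_x$ to the core, which consists of unclean nodes. The selected cores are disjoint, so there are no more misclassified clean nodes than unclean nodes. ∎

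*Proof of Theorem 1.2.* Let $m=\lceil(\frac12-\delta)n\rceil$. Write $\mathbb P_t$ and $\mathbb M_t$ for the laws of $G_t$ under the model and under $\mathbb M$. Define
$$F(t)=\mathbb E\log\frac{\mathbb P_t(G_t\mid\sigma)}{\mathbb M_t(G_t)}=I(\sigma;G_t)+\mathrm{kl}(\mathbb P_t,\mathbb M_t).$$
Differentiating the retention probability of each pair gives
$$F'(t)=\sum_{\{u,w\}}\mathbb E\big[\mathrm{kl}\big(p(\sigma(u),\sigma(w)),\hat p_{uw}\big)\,\big|\,t\big]\ge\mathbb E[\mathrm{Loss}(\hat p)\mid t].$$
Consequently,
$$\gamma\,\mathbb E\,\mathrm{Loss}(\hat p)\le F(1)-F(1-\gamma)\le H(\sigma\mid G_{1-\gamma})+\mathrm{kl}(\mathbb P_1,\mathbb M_1).$$
Theorem 4.1 bounds the first term by $ng(m)+CK\log^2n$. The second term vanishes when the parameters are known.

For the parameter-free version, consider $N$ samples from an alphabet of size $a$. The uniform mixture assigns them at least $(N+1)^{-(a-1)}$ times their likelihood under any fixed law. Applying this to $\sigma$ and to each block of labels gives $\mathrm{kl}(\mathbb P_1,\mathbb M_1)\le CK^2L\log n$.

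It remains to bound $N_{\rm sh}$. If $\sigma(u)$ is shadowed under $\sigma$, it is also shadowed under $\sigma_{\mathcal I\setminus\{u\}}$, which is independent of $\sigma(u)$. Lemma A.3 therefore gives
$$\mathbb EN_{\rm sh}\le Cn\big(R(m)+\mathbb P[\mathrm{Bin}(n-1,1-\gamma)<m]\big)\le C(ng(m)+1).$$
Lemma 4.3 completes the proof. ∎

*Proof of Proposition 1.1.* Guess $\sigma(v)$ by a plurality vote among the true indices of the other nodes in its output part. This guess uses only $G$ and $\sigma_{\mathcal I\setminus\{v\}}$, so it errs with probability at least $R(n-1)\ge R(n)$.

Consider a matched part with $c$ nodes, of which $f$ are misclassified. If $c\ge2f+2$, it produces at most $f$ wrong guesses. Otherwise it produces at most $c\le2f+1$. In an unmatched part, every node is misclassified. There are thus at most $2\varepsilon^\pi(n)+K$ wrong guesses. ∎

### 4.3. Reaching the Full Oracle Exponent

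We outline Theorem 1.3(b), whose proof is in Appendix B. Lemma A.2 gives $R(n/2)^2\le4KR(n)$. So when $s\le n/K$, an oracle that meets the target is already accurate with half of its samples. Theorem 4.1 then provides an approximate partition, from which withheld nodes can be classified using almost all of their labels.

Three difficulties remain. An entropy bound gives only a weak failure probability, which Lemma B.1 amplifies. Likelihood ratios are unbounded, which is why the robust rule is needed. Finally, the approximate partition may miss entire clusters and does not name the others. We show that the true indices of $O(d\log n)$ nodes determine good reference rows for all clusters.

## 5. Conclusion

In every LSBM with known parameters, clustering matches an oracle with slightly less than half of the samples, up to logarithmic factors and an additive term $K$. Both the halving and the additive term can be necessary. Under (B1) and (B2), the full oracle exponent determines which targets $s\le n/K$ are achievable, apart from the boundary case.

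We have not located the threshold of a general instance inside the factor-two window. It is also open which instances admit efficient algorithms with these guarantees.

## References

- Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609.
- Ahlswede, R., Gács, P. and Körner, J. (1976). Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. Verw. Gebiete*.
- Ariu, K., Proutiere, A. and Yun, S.-Y. (2025). Revisiting instance-optimal cluster recovery in the labeled stochastic block model. *ICML*. arXiv:2306.12968.
- Banks, J., Moore, C., Neeman, J. and Netrapalli, P. (2016). Information-theoretic thresholds for community detection in sparse networks. *COLT*.
- Chen, Y. and Xu, J. (2016). Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *JMLR*.
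- Chin, B., Mossel, E., Sohn, Y. and Wein, A. (2025). Stochastic block models with many communities and the Kesten–Stigum bound. arXiv:2503.03047.
- Coja-Oghlan, A., Krzakala, F., Perkins, W. and Zdeborová, L. (2018). Information-theoretic thresholds from the cavity method. *Adv. Math.*
- Guerra, F. and Toninelli, F. (2002). The thermodynamic limit in mean field spin glass models. *Comm. Math. Phys.*
- Guo, S., Fang, E. X. and Lu, J. (2026). Tightness and error exponents of SDP with logarithmically many communities. arXiv:2610.09303.
- Hajek, B., Wu, Y. and Xu, J. (2017). Information limits for recovering a hidden community. *IEEE Trans. Inf. Theory*. arXiv:1509.07859.
- Jalali, A., Han, Q., Dumitriu, I. and Fazel, M. (2015). Relative density and exact recovery in heterogeneous stochastic block models. arXiv:1512.04937.
- Liu, B., Wang, J. and Yue, M.-C. (2026). Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.
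- Montanari, A. (2005). Tight bounds for LDPC and LDGM codes under MAP decoding. *IEEE Trans. Inf. Theory*.
- Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecomm.*
- Mossel, E., Oleszkiewicz, K. and Sen, A. (2013). On reverse hypercontractivity. *Geom. Funct. Anal.*
- Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*
- Yun, S.-Y. and Proutiere, A. (2016). Optimal cluster recovery in the labeled stochastic block model. *NeurIPS*. arXiv:1510.05956.
- Zhang, A. Y. and Zhou, H. H. (2016). Minimax rates of community detection in stochastic block models. *Ann. Statist.*
- Zhou, Z. (2026). Rate-optimal spectral likelihood-ratio clustering in stochastic block models. arXiv:2610.40531.
- Zhou, Z. and Li, P. (2020). Rate optimal Chernoff bound and application to community detection in the stochastic block models. *Electron. J. Stat.*

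## Appendix A. Lemmas Regarding the Oracle Error

**Lemma A.1.** *Consider a test between laws $Q_x$ with prior $\alpha$. Let $(\nu_{xy})_{x\ne y}$ be measures with $\nu_{xy}\le\alpha_yQ_y$ and $\sum_y\nu_{xy}\le\alpha_xQ_x$. Their total mass is at most twice the Bayes error.*

*Proof.* Fix a sample point $\omega$ with Bayes decision $\hat x$. The terms $\nu_{xy}(\omega)$ with $x\neq\hat x$ sum to at most $\sum_{x\ne\hat x}\alpha_xQ_x(\omega)$. So do the terms with $x=\hat x$. Sum over $\omega$. ∎

Write $\beta_{xy}=\sum\sqrt{P_xP_y}$.

**Lemma A.2.** *For integers $m,j\ge1$ and $\theta=2j/m$,*
$$R(m)^2\le4K\,R(2m),\qquad R(m)^{1+\theta}\le4K^\theta R(m+j).$$

*Proof.* For $x\ne y$, let $\mu_{xy}$ be $\alpha_xP_x^{\otimes m}$ restricted to the set where the Bayes decision is $y$. Then $\mu_{xy}\le\alpha_yP_y^{\otimes m}$, and the masses $r_{xy}$ of these measures sum to $R(m)$.

Apply Lemma A.1 to $\mu_{xy}\otimes\mu_{xy}/(\alpha_x+\alpha_y)$. By Cauchy–Schwarz,
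$$2R(2m)\ge\sum_{x\ne y}\frac{r_{xy}^2}{\alpha_x+\alpha_y}\ge\frac{R(m)^2}{2K}.$$

Next, apply it to $\mu_{xy}\otimes\min(P_x^{\otimes j},P_y^{\otimes j})$. This gives $4R(m+j)\ge\sum r_{xy}\beta_{xy}^{2j}$. We have $r_{xy}\le\sqrt{\alpha_x\alpha_y}\,\beta_{xy}^m$ and $\sum\sqrt{\alpha_x\alpha_y}\le K$. Hölder's inequality yields
$$\sum r_{xy}\beta_{xy}^{2j}\ge\sum r_{xy}^{1+\theta}(\alpha_x\alpha_y)^{-\theta/2}\ge R(m)^{1+\theta}K^{-\theta}.\qquad∎$$

**Lemma A.3.** *Fix $z$. Let $R^z$ be the Bayes error for $X\sim\alpha$, given a sample of $\mathbf p_X^z$ whose coordinates are erased independently with probability $\gamma$. The clusters shadowed under $z$ have total $\alpha$-mass at most $4\gamma^{-400}R^z$.*

*Proof.* For each shadowed $x$, choose $y>x$ within distance 20, and let $h_w$ be the Hellinger distance in coordinate $w$. The erased laws $Q_x,Q_y$ satisfy
$$\sum\sqrt{Q_xQ_y}=\prod_w\big(1-(1-\gamma)h_w^2/2\big)\ge\prod_w\gamma^{h_w^2/2}\ge\gamma^{200}.$$
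Since $\alpha_x\le\alpha_y$, Lemma A.1 applies to $\nu_{xy}=\alpha_x\min(Q_x,Q_y)$. This measure has mass at least $\alpha_x\gamma^{400}/2$. ∎

## Appendix B. Performance Analysis of Algorithm 2: Proof of Theorem 1.3(b)

### B.1. Preliminaries

Choose $\delta\in(0,1]$ with $R(n)\le e^{-(1+\delta)\lambda}$. If $s\le n/K$, then $K\le e^\lambda$, and Lemma A.2 gives $R(n/2)\le2e^{-\delta\lambda/2}$. So under either hypothesis, $R(n/2)\le e^{-c\lambda}$ for some constant $c>0$.

Since $\log K=O(\lambda)$, the second part of Lemma A.2 shows that for every small enough constant $\gamma\le\delta/4$,
$$R((1-6\gamma)n)\le e^{-(1+\delta/2)\lambda},\qquad R((\tfrac12-4\gamma)n)\le e^{-c\lambda/2}.$$
Fix such a $\gamma$. By (1), (B1) and (B2),
$$n\,g((\tfrac12-4\gamma)n)+K\log^2n=o(n/d). \tag{5}$$

An event is *likely* if its probability is $1-O(n^{-3})$. An assignment is *typical* if each fold $F$ in its domain has $(1\pm\log^{-1/2}n)\alpha_y|F|$ members of each cluster $y$. By (B2), $\sigma$ is likely to be typical. So is any posterior sample, since its marginal law is the prior.

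Suppose that a node is classified from its labels towards at least $(1-4\gamma-o(1))n\alpha_y$ known members of each cluster $y$, with each label retained with probability at least $1-\gamma$. By Chernoff bounds, these labels can simulate $(1-6\gamma)n$ oracle samples, except with probability $n^{-3}$. Hence
$$\text{the Bayes error of this classification is at most }2e^{-(1+\delta/2)\lambda}. \tag{6}$$
By Lemma A.3, if $z$ is typical on a set omitting at most two folds, then
$$\text{the clusters shadowed under }z\text{ have }\alpha\text{-mass }o(s/n). \tag{7}$$

### B.2. From Entropy to a List

**Lemma B.1.** *Let $W$ omit at most two folds. From $G_{(1-\gamma)^2}[W]$ one can compute a list of $\exp(o(n/d))$ assignments that is likely to contain $\sigma_W$.*

*Proof.* Let $\mathcal A$ be the alphabet of the thinned graph, and let $*$ be a new symbol. Put
$$\zeta=\frac{1}{n^2(|\mathcal A|+1)},\qquad \Lambda=\log(2/\zeta)=O(\log n),\qquad b=\frac{\gamma}{8+4\Lambda}.$$
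For $f\ge0$ on $\mathcal A\cup\{*\}$ and $o\in\mathcal A$, define
$$Tf(o)=(1-\gamma)f(o)+\gamma f(*)+\zeta\sum_{o'}f(o').$$
For a law $Q$ on $\mathcal A$, let $Q'=(1-\gamma)Q+\gamma\delta_*$. We claim that
$$\big(\mathbb E_Q(Tf)^{-b}\big)^{-1}\ge\mathbb E_{Q'}f^b. \tag{8}$$

We may assume $\max f=1$. Put
$$z(o)=\log\frac{f(o)+\zeta}{f(*)+\zeta}\in[-\Lambda,\Lambda],\qquad \phi(z)=\log\big((1-\gamma)e^z+\gamma\big).$$
Then
$$\mathbb E_Q(Tf)^{-b}\cdot\mathbb E_{Q'}f^b\le\mathbb E_Qe^{-b\phi(z)}\cdot\mathbb E_Q[(1-\gamma)e^{bz}+\gamma].$$
We have $|\phi(z)|\le|z|$ and $\phi''(z)\ge\gamma(1-\gamma)e^{-|z|}$. Integrating twice gives
$$\phi(z)-(1-\gamma)z\ge\frac{\gamma(1-\gamma)z^2}{2+|z|}\ge2bz^2.$$
Using $e^u\le1+u+u^2$ for $|u|\le1$, we get $e^{-b\phi(z)}+(1-\gamma)e^{bz}+\gamma\le2$. The two expectations on the right thus have sum at most 2, and product at most 1. This proves (8).

The left side of (8) is the harmonic mean of $(Tf)^b$. Harmonic means are concave and can be taken one coordinate at a time. So (8) extends by induction to product laws, with $T$ applied in every coordinate.

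Now fix a vector of cluster sizes that a typical assignment of $W$ can have. For an assignment $z$ with these sizes, let $f_z$ be its posterior probability given the sizes and the further thinned graph $G_{(1-\gamma)^3}[W]$. Set $f_z=0$ on impossible observations.

By symmetry among the nodes, $\mathbb E[-\log f_z\mid\sigma_W=z]$ is the conditional entropy in Remark 4.2. By (5), it is at most some $H^*=o(n/d)$. Jensen's inequality and (8) give
$$\mathbb E[(Tf_z)^{-b}\mid\sigma_W=z]\le e^{bH^*}.$$
By Markov's inequality, given $\sigma_W=z$, we have $Tf_z\ge\exp(-H^*-3b^{-1}\log n)$ with probability at least $1-n^{-3}$.

List all $z$ that pass this threshold. For each of the at most $(n+1)^K$ size vectors, $\sum_zTf_z\le(1+n^{-2})^{n^2}\le e$. The list therefore has logarithmic size at most $H^*+O(K\log^2n)=o(n/d)$. ∎

### B.3. From a List to a Posterior Sample

**Lemma B.2.** *Consider any LSBM, and let $k\ge\log n$. Suppose that a list of at most $e^k$ assignments, computed from $G_{1-\gamma}$ and independent randomness, is likely to contain $\sigma$. Then a sample $\sigma'$ from the posterior given $G$ is likely to satisfy $\mathrm{Loss}(\sigma')\le Ck$.*

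*Proof.* Let $E$ be the set of erased pairs, and let $\mathrm{Loss}_E$ be the loss restricted to $E$. Given $G$, $E$ and the list, $\sigma$ and $\sigma'$ are exchangeable. Thus $\sigma'$ is likely to be listed. Moreover, $\mathbb P[\mathrm{Loss}_E(\sigma')>8k]$ is at most twice the probability that this event holds and the labels on $E$ have at least as large a likelihood under $\sigma'$ as under $\sigma$.

Given $\sigma$ and $E$, those labels are independent of the list. By the Bhattacharyya bound, a listed $z$ has such a likelihood with probability at most $e^{-\mathrm{Loss}_E(z)/2}$. Hence
$$\mathbb P[\mathrm{Loss}_E(\sigma')>8k]\le O(n^{-3})+2e^{-3k}.$$

Finally, $E$ is independent of $(\sigma,\sigma')$. If $\mathrm{Loss}(\sigma')>48k/\gamma$, a Chernoff bound gives $\mathrm{Loss}_E(\sigma')>8k$ except with probability $e^{-3k}$. ∎

### B.4. The Robust Rule

**Lemma B.3.** *Let $W$ omit at most two folds, let $\sigma_W$ be typical, and let $t\in\{1-\gamma,1\}$. Let $Q_x$ be the row $\mathbf p_x^{\sigma_W}$ with each coordinate retained with probability $t$. Suppose that a permutation $\tau$ and the reference rows satisfy*
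$$\rho(\mathbf q_{\tau(x)},Q_x)\le2,\qquad \alpha_x/2\le\alpha_{\tau(x)}\le2\alpha_x\qquad\text{for all }x.$$
*Then the robust rule satisfies $\sum_x\alpha_xQ_x(\psi\ne\tau(x))\le Ce^{-(1+\delta/4)\lambda}$.*

*Proof.* The ball of radius 2 around $\mathbf q_{\tau(x)}$ contains $Q_x$ and lies in the ball of radius 4 around $Q_x$. By the minimality of $\psi$, it suffices to find disjoint sets $D_x$ with
$$\sum_x\alpha_x\sup_{\rho(\mathbf q,Q_x)\le4}\mathbf q(D_x^c)\le Ce^{-(1+\delta/4)\lambda}.$$

Split $W$ into $M=\lceil\gamma\lambda\rceil$ blocks, dividing each cluster as evenly as possible. Put $\kappa=\lceil\gamma M\rceil$. For each set of $2\kappa$ blocks, consider the Bayes rule that ignores those blocks. Let $U_x$ be the set of observations on which all these rules answer $x$. By (6),
$$\sum_x\alpha_xQ_x(U_x^c)\le2^{M+1}e^{-(1+\delta/2)\lambda}\le Ce^{-(1+\delta/4)\lambda}.$$
For $x\ne y$, points of $U_x$ and $U_y$ differ in more than $2\kappa$ blocks. The sets $D_x$ of observations within $\kappa$ block changes of $U_x$ are therefore disjoint.

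If $\rho(\mathbf q,Q_x)\le4$, couple the two laws optimally and independently in each block. By Cauchy–Schwarz, the disagreement probabilities sum to at most $4\sqrt M$. More than $\kappa$ blocks disagree with probability at most $(4e\sqrt M/\kappa)^\kappa=e^{-\omega(\lambda)}$. Hence $\mathbf q(D_x^c)\le Q_x(U_x^c)+e^{-\omega(\lambda)}$. ∎

### B.5. Shortening the List

**Lemma B.4.** *Let $V$ omit at most one fold. From $G_{1-\gamma}[V]$ and independent randomness, one can compute a list of logarithmic size $o(s)+O(d\log^2n)$ that is likely to contain $\sigma_V$.*

*Proof.* Fix a fold $F\subset V$ and put $W=V\setminus F$. Draw $\sigma'$ from the posterior given $G_{1-\gamma}[W]$. This thinned graph is an LSBM whose squared Hellinger distances are multiplied by $1-\gamma$. Apply Lemma B.2 to it, with the list of Lemma B.1. It is then likely that only $o(n/d)$ nodes are inaccurate for $\sigma'$.

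*Naming the clusters.* Draw $J=\lceil C_1d\log n\rceil$ independent uniform *landmarks* $w_i\in W$. Suppose for now that their true indices are available. For $u\in W$ and $x\in[K]$, compute
$$\Delta(u,x)=\frac{|W|}J\sum_{i=1}^Jh^2\big(p(\sigma'(u),\sigma'(w_i)),\,p(x,\sigma(w_i))\big).$$
Given $\sigma$ and $\sigma'$, this is a sum of independent terms in $[0,d/J]$. Its mean is $\rho(\mathbf p^{\sigma'}_{\sigma'(u)},\mathbf p_x^{\sigma_W})^2$. For large $C_1$, the following is likely to hold for all $u$ and $x$: if the mean is at most 4 then $\Delta(u,x)\le8$, and if the mean is at least 16 then $\Delta(u,x)>8$.

Let $\tilde\sigma(u)$ be the largest $x$ with $\Delta(u,x)\le8$, or any index if there is none. For an accurate node $u$, we have $\tilde\sigma(u)\ge\sigma(u)$, and the true rows of these two indices are within distance 6. So $\tilde\sigma(u)=\sigma(u)$ unless $\sigma(u)$ is shadowed.

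By (B1), $s=o(n/d)$. Thus (7) shows that $\tilde\sigma$ has $o(n/d)$ errors. Each error contributes at most $d/n$ to a squared distance, so
$$\rho(\mathbf p_x^{\tilde\sigma},\mathbf p_x^{\sigma_W})=o(1)\qquad\text{for every }x.$$

*Classifying the fold.* Classify the nodes of $F$ by the robust rule, with the thinned rows $\mathbf p_x^{\tilde\sigma}$ as references. Given $\sigma$, the labels between $F$ and $W$ are independent of each other and of $\tilde\sigma$. Do this for every fold. By Lemma B.3 and a Chernoff bound, the resulting assignment of $V$ is likely to have at most
$$N=\big\lceil C(se^{-\delta\lambda/4}+\log n)\big\rceil$$
errors.

*Removing the advice.* Run this procedure for all choices of landmark indices, of which there are at most $K^{J/\gamma}$. List every assignment within Hamming distance $N$ of some result. The logarithmic size of this list is at most
$$\gamma^{-1}J\log K+N\log(enK/N)=O(d\log^2n)+O(N\lambda)=O(d\log^2n)+o(s).\qquad∎$$

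### B.6. Completion of the Proof

By Lemmas B.4 and B.2, it is likely that $\sigma^0$ and every $\sigma^F$ have loss $o(s)+O(d\log^2n)$. Failures of likely events contribute $O(n^{-2})$ to the expected number of errors.

**Case $s\ge d\log^{5/2}n$.** The loss of $\sigma^0$ is $o(s)$, and $N_{\rm sh}=o(s)$ by (7). Lemma 4.3 gives the result.

**Case $s<d\log^{5/2}n$.** By (B2), both $s$ and the losses are $o(n\alpha_1)$. By (7), no cluster is shadowed under a typical assignment.

Fix a fold $F$ and put $W=\mathcal I\setminus F$. If two accurate nodes share a cluster in one of $\sigma_W$ and $\sigma^F$, their rows under the other assignment are within distance 4. They therefore share a cluster in both. In either assignment, all but a vanishing fraction of each cluster is accurate.

It follows that $\sigma^F=\tau\circ\sigma$ on the accurate nodes, for a permutation $\tau$ that satisfies the hypotheses of Lemma B.3. The same matching argument applies to $\sigma^0$, so Step 4 aligns the folds correctly.

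Given $\sigma$, the labels between $F$ and $W$ are independent of $\sigma^F$. By Lemma B.3, the expected number of errors in each fold is $O(se^{-\delta\lambda/4})=o(s)$. There are only $1/\gamma$ folds. ∎

## Appendix C. Proof of Theorem 1.3(a)

By Lemma A.2, there are constants $\gamma,\delta>0$ such that $R(m)\ge e^{-(1-\delta)\lambda}$ for $m=\lceil(1+\gamma)n\rceil$. Fix a set $T$ of $\lceil n/\lambda^2\rceil$ nodes. Give each $v\in T$ its own collection $\omega_v$ of $m$ oracle samples with $X=\sigma(v)$.

**Reduction.** Consider an observer who knows $\sigma$ outside $T$, all the $\omega_v$, and $G[T]$. By (B2), with probability $1-o(1)$, each $\omega_v$ has enough samples to supply the labels between $v$ and $\mathcal I\setminus T$. The observer generates the remaining labels and runs $\pi$. It then names each output part by a plurality vote of its members outside $T$. Call the result $\hat\sigma$.

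Suppose that a matched part receives the wrong name. Then its symmetric difference with the matched cluster is at least as large as the portion of that cluster outside $T$. With probability $1-o(1)$, every cluster has more members outside $T$ than inside. The symmetric differences have total size at most $2\varepsilon^\pi(n)$. So $\hat\sigma$ makes at most $3\varepsilon^\pi(n)$ errors on $T$.

**Ambiguous nodes.** For $v\in T$, draw $\sigma'(v)$ from the posterior given $\omega_v$ alone. The triples $(\omega_v,\sigma(v),\sigma'(v))$ are independent, and each is symmetric in its last two entries. Moreover,
$$\mathbb P[\sigma(v)\ne\sigma'(v)]\ge R(m),\qquad\mathbb P[\sigma(v)=x,\sigma'(v)=y]\le\sqrt{\alpha_x\alpha_y}\,\beta_{xy}^m.$$
Call $v$ *ambiguous* if $\sigma(v)\ne\sigma'(v)$ and $\beta_{\sigma(v)\sigma'(v)}^m\ge e^{-\lambda}/K$. This has probability $q\ge R(m)-e^{-\lambda}$, so $|T|q/s\to\infty$. An ambiguous node satisfies
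$$\sum_y\alpha_yh^2\big(p(\sigma(v),y),p(\sigma'(v),y)\big)=2(1-\beta_{\sigma(v)\sigma'(v)})=O(\lambda/n). \tag{9}$$

**Second moment.** Put
$$Z_v=\mathbf 1\{v\text{ ambiguous}\}\big(\mathbf 1\{\hat\sigma(v)=\sigma(v)\}-\mathbf 1\{\hat\sigma(v)=\sigma'(v)\}\big).$$
Fix $w\ne v$ in $T$. Exchanging $\sigma(v)$ and $\sigma'(v)$ while keeping the observations fixed changes the sign of $Z_vZ_w$. It preserves the law of everything except the labels between $v$ and $T$. Therefore $|\mathbb EZ_vZ_w|$ is at most $q^2$ times the mean total variation between the two conditional laws of these labels, given that $v$ and $w$ are ambiguous.

By (9), the corresponding mean squared Hellinger distance is
$$O\big((|T|+1/\alpha_1)\lambda/n\big)=o(1),$$
where the term $1/\alpha_1$ accounts for $w$. Hence $\mathbb E(\sum_vZ_v)^2\le|T|q+o(|T|^2q^2)$.

It follows that $\sum_vZ_v=o(|T|q)$ in probability, while the number of ambiguous nodes is $(1+o(1))|T|q$. Thus, with probability tending to one, $\hat\sigma$ makes at least $|T|q/3>3s$ errors on $T$. ∎

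## Appendix D. Proof of Proposition 1.5

**(a)** Fix a prime $q\ge2/\delta$. Take as clusters the one-dimensional subspaces of $\mathbb F_q^r$, with $r$ chosen so that $K=\Theta(n^{0.9})$. Let $\alpha$ be uniform and put $a=(2-\delta)q\log K$. A pair has label 1 with probability 0 if its two subspaces are orthogonal, and with probability $a/n$ otherwise.

For $x\ne x'$, a fraction at least $(q-1)/q^2$ of the clusters is orthogonal to $x'$ but not to $x$. A label 1 towards such a cluster rules out $x'$. A union bound gives
$$R(m)\le K^{1-(2-2\delta)m/n},$$
which implies both stated bounds on $R$.

At most a fraction $1/q$ of the ordered pairs of clusters is orthogonal. Comparing with the Erdős–Rényi law of density $a/n$ gives
$$I(\sigma;G)\le\binom n2\frac1q\log\frac1{1-a/n}\le\big(1-\tfrac\delta2+o(1)\big)n\log K.$$
Given the output of $\pi$, we can describe $\sigma$ by the matching, the set of errors, and their true indices. Therefore
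$$\big(\tfrac\delta2-o(1)\big)n\log K\le H(\sigma\mid G)\le K\log(n+1)+n\log2+\mathbb E[\varepsilon^\pi(n)]\log K.$$
Dividing by $\log K$ proves (a).

**(b)** Take two *special* clusters with signs $+$ and $-$, each of mass $K/(n\log^3n)$. Divide the remaining mass equally among *ordinary* clusters $(i,+)$ and $(i,-)$, for $1\le i\le K/2-1$. Call a pair with label 1 an edge.

Two ordinary nodes are joined exactly when they share a cluster. Special nodes are never joined to each other. A special node of sign $\xi$ and an ordinary node of sign $\xi'$ are joined with probability $(1+\xi\xi'\mu)/2$, where $\mu^2=C_2\log n/n$.

With $n/10$ samples, the oracle sees every ordinary cluster except with probability $n^{-\omega(1)}$. It recognizes ordinary nodes by their clique pattern, which a special node imitates with exponentially small probability. It finds the sign of a special node by a signed majority vote. For large $C_2$, Hoeffding's inequality gives $R(n/10)\le n^{-2}$.

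Now reveal the set of special nodes, the partition of the ordinary nodes, and the index $i$ of each part. Let $N$ be the number of special nodes and $n_i$ the number of nodes with index $i$. With probability $1-o(1)$, we have $N=\Theta(K/\log^3n)$ and $n_i=O(n/K)$ for all $i$.

The orientation of each pair $(i,\pm)$ is still an independent fair coin. Given the special signs, the $Nn_i$ labels between special nodes and nodes of index $i$ have a chi-square divergence from fair coins satisfying
$$1+\chi^2=\tfrac12\big((1+\mu^2)^{Nn_i}+(1-\mu^2)^{Nn_i}\big)\le\exp\big(\mu^4N^2n_i^2/2\big).$$
Since $\mathrm{kl}\le\log(1+\chi^2)$, the information in $G$ about the $N$ special signs is at most
$$\sum_i\mu^4N^2n_i^2/2=O(N^2\log^2n/K)=o(N).$$
Naming the two output parts matched with the special clusters adds at most $2\log(n+1)=o(N)$ nats. By Fano's inequality, every algorithm misclassifies $\Omega(N)$ special nodes in expectation. ∎
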